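# Which Lottery Should a Venue Offer Selfish Authors?

Claude

*Autonomous unpublished manuscript*

## Abstract

A lottery held before peer review spares referees, and it works best when weak papers enter and strong papers stay out. Editors cannot tell which are which, and selfish authors have no reason to say. We ask what a venue can achieve by letting authors choose their terms. Our model has a continuum of authors who know their own quality and want only to be published. Quality and review error are normal, and the venue can commit, uses no money, and publishes only reviewed papers. For every acceptance rate, and every review load strictly between that rate and full review, we find the unique optimal mechanism. Authors above a threshold skip the lottery. Each of the others names a lower acceptance bar and pays with a lower chance of being reviewed. We also show that, under every mechanism, the mean quality of published papers is proportional to their mean review error. This puts a finite ceiling on quality, which is reached in the limit as submissions flood a fixed number of slots. Any mechanism that approaches the ceiling makes acceptance among reviewed papers asymptotically independent of quality.

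## 1 Introduction

Referees who are given more papers judge them less accurately, and inaccurate review can attract still more submissions [1]. Proposed remedies include quotas and fees [2], screening by the costly scope of a paper [3], and lotteries held before evaluation [4].

Tang, Handfield and Garcia [5] study a voluntary version of the last remedy. Entrants risk rejection without review, and all surviving papers are judged more accurately. Their social planner sends the weakest papers into the lottery, which requires knowing the qualities that review is meant to discover. Their volunteers act out of concern for the literature, and the simulated gain falls from 0.045 with 20 authors to 0.016 with 500.

This leaves open what a venue can do with neither the planner's knowledge nor the volunteers' goodwill. It still has something to trade. In [5], a paper that survives the lottery faces the same bar as one that never entered. A venue could lower the bar for survivors, and this concession is worth proportionally more to weaker papers.

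The resulting problem belongs to the theory of allocation with verification. Ben-Porath, Dekel and Lipman [6] solve it for costly checks, and Erlanson and Kleiner [7] for a limited number of checks. In both, a check reveals the truth. Pereyra and Silva [8] let a planner see a noisy signal about every agent, and show that agents should choose among tracks with different thresholds. We borrow the idea of self-selected thresholds from them. Ball and Kattwinkel [9] study imperfect pass–fail tests, and Meir, Wagner and Ben-Porat [10] study truthful grading with few audits. In peer review the checks are scarce and also return a noisy score. We know of no earlier solution of the allocation problem with both features.

We work with normal quality and normal error. We first derive an identity that every mechanism obeys (Section 2) and then find the optimal mechanism (Section 3). We next let submissions grow without bound, which gives the optimum in closed form (Section 4). For the bounded specification of [5] we prove the corresponding result only up to constant factors.

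## 2 Merit and luck

A unit mass of authors submit papers of privately known quality $q\sim\mathcal N(0,1)$. The venue publishes a mass $\alpha$ and reviews a mass $\bar w$. Thus $a=\alpha/\bar w$ is the acceptance rate among reviewed papers. A reviewed paper receives the score $X=q+\sigma_{\rm eff}Z$, where $Z$ is an independent standard normal error. As in [5],

$$\sigma_{\rm eff}=\sigma\bar w^{\beta},\qquad \sigma,\beta>0 .$$

A *mechanism* is any menu of options. An option specifies a chance of being reviewed and a rule, possibly random or non-monotone, for accepting on the basis of the score. Each author picks the option most likely to get her published. The venue wants to maximise the mean quality $\bar q$ of published papers.

Call $Z$ a paper's *luck*. Under every mechanism,

$$\bar q=\frac{\mathbb E[Z\mid\text{published}]}{\sigma_{\rm eff}} \tag{1}$$

(Proposition 1). For a venue that ranks papers by score, this is ordinary regression to the mean. It survives every attempt to elicit information from authors because a slightly better paper can always take the same option as a slightly worse one, and its extra quality then looks exactly like luck.

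At a given load, then, the only way to publish better papers is to publish luckier ones. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. The luckiest fraction $a$ of reviewed papers has mean luck

$$i(a)=\varphi(\Phi^{-1}(a))/a .$$

Write $A(q)$ for the chance that a paper of quality $q$ is accepted once reviewed. Proposition 1 also gives

$$\bar q\le\frac{1}{\sigma_{\rm eff}}\left(i(a)-\sqrt{\frac\pi2}\;\frac{\operatorname{Var}A}{a}\right), \tag{2}$$

where the variance is taken over reviewed papers.

## 3 The optimal menu

In a *bar lottery*, each option consists of a survival probability and a bar. A paper is published if it survives and its score reaches the bar.

For all $0<\alpha<\bar w<1$, the optimal mechanism is a bar lottery, and its outcome is unique (Proposition 2). It has a finite threshold $\tau$.

- Authors with $q\ge\tau$ are reviewed for certain and face a common bar.
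- Authors with $q<\tau$ strictly prefer to enter the lottery. Their bar $y(q)$ and survival probability $w(q)$ are both strictly increasing in quality.
- The acceptance probability $A(q)$ is strictly increasing, but it has a positive limit as $q\to-\infty$.

The planner's threshold in [5] therefore reappears without a planner. Below it, the single lottery becomes a sliding scale. Very weak papers almost never reach a referee, so little review is spent on papers with no chance.

One differential equation determines the menu. Measure quality in units of $\sigma_{\rm eff}$, and put $\rho=\sigma_{\rm eff}^2$ and $\Psi(z)=\varphi(z)+z\Phi(z)$. Below the threshold, the margin $z=q-y(q)$ solves

$$P\,\Psi(z)=\mu,\qquad P'=\lambda-q+P(\rho q+z),\qquad P(-\infty)=1/\rho , \tag{3}$$

where $\lambda$ and $\mu$ are the shadow prices of a slot and of a review. SI Section S2 gives the threshold and the survival probabilities.

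A blanket lottery, which every paper must enter, helps in [5] only when $\beta$ exceeds a critical value. There is no such condition here. For every $\alpha\in(0,1)$ and all $\sigma,\beta>0$, some voluntary lottery strictly improves on reviewing everything (Proposition 3).

## 4 A flood of submissions

Suppose that $N$ submissions compete for $K$ slots, and that baseline noise grows as $\sigma=cN^\beta$, the form fitted in [5]. Then $\alpha=K/N$ and

$$\sigma_{\rm eff}=\sigma_0a^{-\beta},\qquad \sigma_0=\sigma\alpha^\beta=cK^\beta .$$

A *flood* is the limit $\alpha\to0$ with $\sigma_0$ and the quality distribution fixed. A planner who could see quality would publish ever better papers. A venue that reviewed everything would see $\bar q$ fall to zero, the mean of the submissions.

The best mechanism lies between these extremes (Proposition 4). Its quality never exceeds, and converges to,

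$$Q=\frac1{\sigma_0}\max_{0<a<1}a^\beta i(a). \tag{4}$$

The maximiser is $a^*=\Phi(z^*)$, where $\Psi(z^*)=\beta\varphi(z^*)$. It depends on $\beta$ alone and equals $1/2$ when $\beta=1$. For $\beta=1/2$, the same maximisation is familiar from progeny testing in animal breeding [11].

A simple rule attains the limit. Authors name any bar $y$ up to a maximum $y_{\max}$, and survive with probability $e^{Q(y-y_{\max})}$. Every author who enters sets her bar at her own quality plus the same constant. Her acceptance then depends only on her luck, as (1) recommends.

The gain over a blanket lottery can be large. At the same load, a blanket lottery yields $i(a)/\sqrt{1+\sigma_{\rm eff}^2}$, while the limiting optimum is $i(a)/\sigma_{\rm eff}$. With $\beta=1$, $\sigma_0=1/4$ and $a=1/2$, these are 0.71 and 1.60. Even error-free review of a random sample of that size would give only 0.80. As $\sigma_0\to0$, the best blanket lottery yields $O(\sqrt{\log(1/\sigma_0)})$, whereas $Q$ grows as $1/\sigma_0$.

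The bound (4) also shows what no menu can do. If the venue holds $\alpha$ fixed as $N$ grows, then $\sigma_0$ grows too, and $\bar q=O(N^{-\beta})$ under every mechanism.

A similar separation holds with the uniform qualities and truncated normal scores of [5]. In a flood with small $\sigma_0$, the least attainable shortfall $1-\bar q$ is of order $\sigma_0$. Every blanket lottery has shortfall at least $\sigma_0^{1/(1+\beta)}/8$ (Proposition 5).

## 5 Discussion

Disagreement between independent committees is a standard measure of the failure of peer review [12]. In our model, two committees that judge the same reviewed paper under the same option disagree with probability

$$2a(1-a)-2\operatorname{Var}A .$$

By (2), any sequence of mechanisms approaching the ceiling has $\operatorname{Var}A\to0$. Its committees agree no more often than two independent coins with the same bias. The scores remain informative, and their accuracy is what deters authors from naming bars that are too high. But the sorting has been done by the time a referee sees the paper. A consistency experiment can therefore give its worst verdict to the best venue.

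The mechanism is voluntary in the sense that an option without a lottery is always available. It need not leave every author better off than before. It also requires commitment, since the editor must honour low bars after learning who chose them.

The strongest assumption is that authors know their quality. Surveys show that they are overconfident [13]. We have not treated such errors, resubmission, finite populations, or the exact optimum for non-normal distributions.

## Materials and Methods

All results are analytical. We relax the authors' choices to a first-order condition and bound the relaxed problem with a multiplier function. We then show that the bound is attained by a menu from which no author wishes to deviate. The main step is to prove that the multiplier is concave below the threshold. This makes the bars increasing and rules out a second lottery region.

## References

1. C. T. Bergstrom and K. Gross. Screening, sorting, and the feedback cycles that imperil peer review. 2026.
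2. S. Lawford. Submission quotas as self-screening when manuscript production is cheap. arXiv:2610.04688, 2026.
3. P. Achim. The verification bottleneck. arXiv:2611.02265, 2026.
4. F. Luebber et al. Rethink funding by putting the lottery first. *Nature Human Behaviour* 7, 2023.
5. T. Tang, T. Handfield and J. Garcia. Can we volunteer out of the peer review crisis? arXiv:2604.27900, 2026.
6. E. Ben-Porath, E. Dekel and B. L. Lipman. Optimal allocation with costly verification. *American Economic Review* 104, 2014.
7. A. Erlanson and A. Kleiner. Optimal allocations with capacity constrained verification. arXiv:2409.02031, 2024.
8. J. S. Pereyra and F. Silva. Optimal assignment mechanisms with imperfect verification. *Theoretical Economics* 18, 793–836, 2023.
9. I. Ball and D. Kattwinkel. Probabilistic verification in mechanism design. *Theoretical Economics* 20, 1247–1284, 2025.
10. R. Meir, J. Wagner and O. Ben-Porat. Truthful reporting of competence with minimal verification. arXiv:2602.14076, 2026.
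11. A. Robertson. Optimum group size in progeny testing and family selection. *Biometrics* 13, 1957.
12. A. Beygelzimer, Y. N. Dauphin, P. Liang and J. Wortman Vaughan. Has the machine learning review process become more arbitrary as the field has grown? The NeurIPS 2021 consistency experiment. arXiv:2306.03262, 2023.
13. C. Rastogi et al. How do authors' perceptions of their papers compare with co-authors' perceptions and peer-review decisions? *PLOS ONE* 19, e0300710, 2024.
14. C. Stein. Estimation of the mean of a multivariate normal distribution. *Annals of Statistics* 9, 1981.

# Supplementary material

## S1 Mechanisms and incentives

### S1.1 Outcomes

Write $s=\sigma_{\rm eff}$, and let $f$ be the density of quality. An option is a pair $(w,\psi)$ with $0\le\psi(x)\le w\le1$. Here $w$ is the probability of review, and $\psi(x)$ is $w$ times the probability of acceptance at score $x$. An author who mixes over options can be assigned their average.

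An *outcome* is a jointly measurable family $(w(q),\psi_q)$ such that

$$U(q):=\mathbb E\,\psi_q(q+sZ)\ \ge\ \mathbb E\,\psi_{q'}(q+sZ)\qquad\text{for all }q,q'. \tag{S1}$$

It is *feasible* if $\int Uf=\alpha$ and $\int wf=\bar w$. Then $\bar q=\alpha^{-1}\int qUf$, and $A=U/w$ where $w>0$. Multiplying every $\psi_q$ by the same constant in $(0,1)$ preserves (S1), the load and the mean published quality. We call this *thinning*.

We use the functions

$$\Psi(z)=\mathbb E(z+Z)_+=\varphi+z\Phi,\qquad r=\varphi/\Phi,\qquad \ell=\Phi/\Psi .$$

Note that $\Psi'=\Phi$. Both $r$ and $\ell$ are positive and strictly decreasing. Indeed, $r'=-\varphi\Psi/\Phi^2$, and

$$\ell'=\varphi/\Psi-\ell^2=-\ell^2\operatorname{Var}(Z\mid Z>-z).$$

We also use the Neyman–Pearson inequality. If $0\le\chi\le w$, then

$$\mathbb E[(z+Z)\chi(Z)]\le w\Psi(z), \tag{S2}$$

with equality exactly when $\chi=w\mathbf 1\{Z\ge-z\}$ almost surely.

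### S1.2 Two lemmas

**Lemma 1** (Local incentives). *In every outcome, $U$ is Lipschitz and $sU'(q)=\mathbb E[Z\psi_q(q+sZ)]$ almost everywhere.*

*Proof.* The function $C_q(t)=\mathbb E\psi_q(t+sZ)$ is smooth, and $sC_q'(t)=\mathbb E[Z\psi_q(t+sZ)]\in[-1,1]$. By (S1), $U=\sup_qC_q$, so $U$ is Lipschitz. The nonnegative function $U-C_q$ vanishes at $q$. Hence $U'(q)=C_q'(q)$ wherever $U$ is differentiable. ∎

**Lemma 2** (Bar lotteries). *Let $y$ be continuous and nondecreasing, and put $z(q)=(q-y(q))/s$. Suppose that $U>0$ satisfies $sU'=r(z)U$, and that $w=U/\Phi(z)\le1$. Then the options with survival probability $w(q)$ and bar $y(q)$ form an outcome with publication probability $U$.*

*Proof.* Type $t$ gets $C_q(t)=w(q)\Phi((t-y(q))/s)$ from the option of type $q$. We have $C_q(q)=U(q)$ and

$$s\,\frac{d}{dt}\log\frac{U(t)}{C_q(t)}=r\Big(\frac{t-y(t)}s\Big)-r\Big(\frac{t-y(q)}s\Big).$$

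The right side is nonpositive for $t<q$ and nonnegative for $t>q$. Hence $U\ge C_q$. ∎

### S1.3 The identity

**Proposition 1** (Merit and luck). *Let quality be standard normal and $0<\alpha\le\bar w\le1$. Every feasible outcome satisfies (1) and (2), with $i(1)=0$.*

*Proof.* Gaussian integration by parts, or Stein's identity [14], gives $\int qUf=\int U'f$. Together with Lemma 1, this is (1).

Let $I(u)=\varphi(\Phi^{-1}(u))$, with $I(0)=I(1)=0$. Taking $z=\Phi^{-1}(A(q))$ in (S2) gives $sU'\le wI(A)$. If $w=0$ or $A\in\{0,1\}$, both sides vanish. This also settles the case $a=1$.

For $a<1$, the bound $I''=-1/I\le-\sqrt{2\pi}$ gives

$$I(A)\le I(a)+I'(a)(A-a)-\sqrt{\pi/2}\,(A-a)^2 .$$

Under the density $wf/\bar w$ of reviewed papers, $A$ has mean $a$. Integrating,

$$s\alpha\bar q\le\bar w\big(I(a)-\sqrt{\pi/2}\operatorname{Var}A\big),$$

which is (2). ∎

## S2 The optimal menu

**Proposition 2** (Optimal mechanism). *Let quality be standard normal, $s>0$ and $0<\alpha<\bar w<1$. Up to null sets, exactly one feasible outcome maximises $\bar q$. It is a bar lottery with a finite threshold $\tau$.*

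*For $q\ge\tau$, the bar is constant and $w=1$. For $q<\tau$, the bar is strictly increasing and concave, $w$ is strictly increasing, and the author strictly prefers her option to certain review. The function $A$ is strictly increasing and $A(-\infty)>0$. The outcome is given by (3), (S9) and (S10), for suitable $\lambda\in\mathbb R$ and $\mu>0$.*

In this section we divide qualities and scores by $s$. The noise then has unit variance, and $f'=-\rho qf$ with $\rho=s^2$.

### S2.1 Relaxation

Let $\mathcal R$ be the set of measurable pairs $(w,\chi)$, with $0\le\chi(q,\xi)\le w(q)\le1$, such that $U(q)=\mathbb E\chi(q,Z)$ has distributional derivative $\mathbb E[Z\chi(q,Z)]$. By Lemma 1, every outcome belongs to $\mathcal R$ through $\chi(q,\xi)=\psi_q(q+\xi)$.

The set $\mathcal R$ is closed, bounded and convex in $L^2(f)\times L^2(f\otimes\varphi)$, so it is weakly compact. The *relaxed problem*

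$$V(\alpha,\bar w)=\max\Big\{\int qUf:\ (w,\chi)\in\mathcal R,\ \int Uf=\alpha,\ \int wf\le\bar w\Big\}$$

therefore has a solution. It is feasible whenever $0\le\alpha\le\min(1,\bar w)$, as $\chi=w=\alpha$ shows.

The value $V$ is finite, concave and nondecreasing in $\bar w$. Our point $(\alpha,\bar w)$ is interior to its domain, so $V$ has a supergradient $(\lambda,\mu)$ there, with $\mu\ge0$. Consequently, every relaxed solution maximises

$$\mathcal L=\int\big[(q-\lambda)U-\mu w\big]f$$

over $\mathcal R$, and has $\int wf=\bar w$ if $\mu>0$.

### S2.2 A bound on $\mathcal L$

Suppose that $P$ is positive, bounded and $C^1$, that $z$ is continuous with at most linear growth, and that

$$P'=\lambda-q+P(\rho q+z). \tag{S3}$$

Then $(q-\lambda)f=Pzf-(Pf)'$. Integration by parts and (S2) give, throughout $\mathcal R$,

$$\mathcal L=\int\big(P\,\mathbb E[(z+Z)\chi]-\mu w\big)f\ \le\ \int\big(P\Psi(z)-\mu\big)_+f. \tag{S4}$$

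Equality holds exactly when the following conditions hold almost everywhere:

- $\chi=w\mathbf 1\{Z\ge-z\}$;
- $w=1$ where $P\Psi(z)>\mu$;
- $w=0$ where $P\Psi(z)<\mu$.

The first condition implies $U=w\Phi(z)$ and $U'=r(z)U$.

Two choices of $(P,z)$ restrict the multipliers. Suppose first that $\mu=0$, and take $P=1/(1+\rho)$ and $z=q-(1+\rho)\lambda$. Full review with bar $(1+\rho)\lambda$ attains (S4). Every maximiser then has $w=1$, contradicting $\bar w<1$.

Suppose next that $\rho\mu\ge\Psi(-\rho\lambda)$, and take $P=1/\rho$ and $z=-\rho\lambda$. The bound is zero and is attained by $w=0$. Every maximiser then satisfies $U'=r(-\rho\lambda)U$. Boundedness forces $U=0$, contradicting $\alpha>0$. Therefore

$$0<\rho\mu<\Psi(-\rho\lambda). \tag{S5}$$

### S2.3 Below the threshold

For $P>0$, put

$$\zeta(P)=\Psi^{-1}(\mu/P),\qquad F(q,P)=\lambda-q(1-\rho P)+P\zeta(P).$$

Equation (S3) with $P\Psi(z)=\mu$ reads $P'=F(q,P)$, with $z=\zeta(P)$. Direct calculation gives

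$$\zeta'=-\frac1{P\ell(\zeta)},\qquad \partial_PF=\rho q-r(\zeta),\qquad F(q,0+)=\lambda-q+\mu .$$

By (S5), $F(q,1/\rho)$ is a negative constant. Along any solution,

$$P''=-(1-\rho P)+(\rho q-r(z))P', \tag{S6}$$

$$P'''=(2\rho-r'(z)z')P'+(\rho q-r(z))P''. \tag{S7}$$

If $P'<0$, then $z'>0$, so the first term on the right of (S7) is negative. Thus *wherever $P'<0$ and $P''=0$, we have $P'''<0$*. In particular, once $P'\le0$ and $P''<0$, both derivatives are negative from then on.

**Lemma 3.** *The equation $P'=F(q,P)$ has a solution on an interval $(-\infty,q_e)$, with $q_e$ finite, such that $P'<0$, $P''<0$, $P(-\infty)=1/\rho$ and $P(q_e-)=0$.*

*Proof.* Fix $b<\min(0,\lambda+\mu)$. For $q\le b$, the function $F(q,\cdot)$ is strictly decreasing and has a unique root $\nu(q)\in(0,1/\rho)$. The root is continuous in $q$. It tends to $1/\rho$ as $q\to-\infty$, because $F(q,P)\to+\infty$ for each fixed $P<1/\rho$.

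For $-n<b$, let $P_n$ be the forward solution starting at $P_n(-n)=\nu(-n)$. Initially $P_n'=0$, and $P_n''<0$ by (S6). So $P_n$ is decreasing and concave. Since $P_n'<0$ after the start, it lies between $\nu$ and $1/\rho$, and it exists up to $b$.

For $m>n$ we have $P_m(-n)>\nu(-n)=P_n(-n)$, so $P_m>P_n$ on $[-n,b]$. The increasing limit $P$ solves the equation on $(-\infty,b]$, by dominated convergence in its integral form. It satisfies $\nu\le P\le1/\rho$, and hence $P(-\infty)=1/\rho$.

The limit also satisfies $P'\le0$ and $P''\le0$. The inequalities $P\le1/\rho$, $P'\le0$ and $P''\le0$ are all strict. Taking them in this order, equality at a point would make the next derivative negative there, by $F(q,1/\rho)<0$, (S6) and (S7) respectively. The inequality would then fail just to the left.

Continue $P$ forward from $b$. It remains decreasing and concave, so it reaches zero at a finite point. ∎

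Fix this solution, and put $z=\zeta(P)$ and $y(q)=q-z(q)$. Then

$$z'=\frac{-P'}{P\,\ell(z)}$$

is positive and strictly increasing. It tends to zero at $-\infty$, since $P$ is bounded, decreasing and concave. It is unbounded near $q_e$, since $z\to\infty$ there.

So there is a unique $q_0$ with $z'(q_0)=1$. The function $y$ is concave, and strictly increasing on $(-\infty,q_0]$. Also $z(-\infty)=\zeta(1/\rho)$ is finite.

### S2.4 Above the threshold

For a constant bar $\eta$, define

$$k_\eta(t)=f(t)\varphi(t-\eta),\qquad T_\eta(q)=\frac1{k_\eta(q)}\int_q^\infty(t-\lambda)k_\eta(t)\,dt,\qquad B_\eta(t)=\frac\mu{\Psi(t-\eta)} .$$

The function $T_\eta$ solves (S3) with $z=q-\eta$. The weight $k_\eta$ is proportional to a normal density with variance $v=1/(1+\rho)$ and mean $v\eta$. Hence

$$T_\eta(q)=v+(v\eta-\lambda)\,\frac{\int_q^\infty k_\eta}{k_\eta(q)},$$

which is bounded on every right half-line.

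To apply (S4) with $w=1$, we need $T_\eta>B_\eta$. Put

$$D_\eta(t)=F(t,B_\eta)-B_\eta'=\lambda-t+B_\eta(t)\big(\rho t+t-\eta+\ell(t-\eta)\big).$$

Differentiation shows that $\big((T_\eta-B_\eta)k_\eta\big)'=D_\eta k_\eta$. Therefore

$$(T_\eta-B_\eta)(q)\,k_\eta(q)=-\int_q^\infty D_\eta k_\eta . \tag{S8}$$

When $\eta=y(q)$, we have $B_\eta(q)=P(q)$ and $D_\eta(q)=P\ell(z)(1-z'(q))$. The latter is positive for $q<q_0$ and zero at $q_0$. Finally, $D_\eta(t)=-t+O(1)$ as $t\to\infty$.

**Lemma 4** (One sign change). *Let $q\le q_0$ and $\eta=y(q)$. If $t_1$ is the first zero of $D_\eta$ in $[q,\infty)$, then $D_\eta<0$ on $(t_1,\infty)$.*

*Proof.* Write $B=B_\eta$ and $\hat\ell(t)=\ell(t-\eta)$. The identity $1-z\ell=\varphi/\Psi$ gives $((z+\ell)/\Psi)'=2\ell'/\Psi$. Consequently,

$$D_\eta'=-1+\rho B(1-t\hat\ell)+2B\hat\ell'<-1+J(t),\qquad J(t):=\rho B(t)\big(1+\max(-t,0)\,\hat\ell(t)\big).$$

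The function $J$ is decreasing. It therefore suffices to show that $J<1$ at $t_2=\min(t_1,q_0)$.

Since $q\le t_2\le q_0$, we have $y(t_2)\ge\eta$. At $t_2$, it follows that $B\le P<1/\rho$ and $\hat\ell\le\ell(z)$. This settles the case $t_2\ge0$.

Suppose that $t_2<0$. We claim that $B\hat\ell\le-P'$ at $t_2$. If $t_2=q_0$, then $B\hat\ell\le P\ell(z)=-P'$, because $z'(q_0)=1$. If $t_2=t_1$, then $D_\eta(t_2)=0$, so

$$B\hat\ell=-F(t_2,B)\le-F(t_2,P)=-P',$$

because $F(t_2,\cdot)$ is decreasing.

Now $P''<0$ and (S6) give $\rho|t_2|(-P')<1-\rho P$. Combining these bounds,

$$\rho|t_2|B\hat\ell<1-\rho P\le1-\rho B,$$

which says that $J(t_2)<1$. ∎

### S2.5 Joining the two parts

*Proof of Proposition 2.* Consider the continuous function $h(q)=T_{y(q)}(q)-P(q)$. Lemma 4 and (S8) give $h(q_0)>0$.

As $q\to-\infty$, we have $y(q)=q+O(1)$. The mean $vy(q)$ of the weight $k_{y(q)}$ therefore tends to $-\infty$, and so does $q-vy(q)$. The mean of this weight restricted to $(q,\infty)$ is thus $vy(q)+o(1)$, which is eventually below $\lambda$. Then $T_{y(q)}(q)<0$, and $h(q)<0$.

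There is therefore a point $\tau<q_0$ with

$$P(\tau)=T_{y(\tau)}(\tau). \tag{S9}$$

Let $\eta=y(\tau)$. The function $(T_\eta-B_\eta)k_\eta$ vanishes at $\tau$ and at infinity. By Lemma 4, its derivative is first positive and then negative. Hence $T_\eta>B_\eta$ on $(\tau,\infty)$.

To the right of $\tau$, redefine $P$ as $T_\eta$, $y$ as $\eta$, and $z$ as $q-\eta$. The functions $P$ and $z$ are continuous at $\tau$, so they satisfy the hypotheses of (S4) on the whole line. Moreover, $P\Psi(z)=\mu$ for $q\le\tau$ and $P\Psi(z)>\mu$ for $q>\tau$. Define

$$U(q)=\Phi(z(\tau))\exp\int_\tau^q r(z(t))\,dt,\qquad w(q)=\frac{U(q)}{\Phi(z(q))}. \tag{S10}$$

Away from $\tau$, we have $(\log w)'=r(z)y'$. So $w$ increases strictly to $1$ on $(-\infty,\tau]$ and equals $1$ afterwards. By Lemma 2, this bar lottery is an outcome. It attains equality in (S4).

Every maximiser of $\mathcal L$ must then attain equality too. It has $\chi=w\mathbf 1\{Z\ge-z\}$, with $w=1$ beyond $\tau$ and $U'=r(z)U$. These conditions force (S10).

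The relaxed problem therefore has exactly one solution, namely this outcome. It publishes mass $\alpha$, and it has load $\bar w$ because $\mu>0$. It is thus the unique optimal feasible outcome.

The shapes of $y$ and $A=\Phi(z)$ follow from Section S2.3. For the strict preference, apply the calculation in Lemma 2 to the option of type $\tau$. The derivative there is strictly negative for $t<\tau$. ∎

## S3 Choosing the load

We return to the original units. Ranking a random sample by score and accepting a fraction $a$ gives

$$\bar q=i(a)/\sqrt{1+s^2}, \tag{S11}$$

because $\mathbb E[q\mid X]=X/(1+s^2)$ and $X\sim\mathcal N(0,1+s^2)$.

**Proposition 3** (A lottery always helps). *Let quality be standard normal. For all $\alpha\in(0,1)$ and $\sigma,\beta>0$, some feasible outcome with $\bar w<1$, which offers certain review as an option, has $\bar q>i(\alpha)/\sqrt{1+\sigma^2}$.*

*Proof.* Let $\tau$ be large and negative. Put $\bar w=1-\Phi(\tau)/2$ and $s=\sigma\bar w^\beta$. Let $\eta$ be the bar that would publish mass $\alpha$ if every paper were reviewed at noise $s$. Put $u=\Phi((\tau-\eta)/s)$. As $\tau\to-\infty$, we have $|\tau|u\to0$.

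Offer certain review with bar $\eta$, and survival probability $1/2$ with the lower bar $\eta'$ defined by $\tfrac12\Phi((\tau-\eta')/s)=u$. Since $r$ is strictly decreasing, the types below $\tau$ prefer the second option and those above prefer the first. The load is therefore $\bar w$.

Each entrant is published with probability at most $u$. Compared with the bar $\eta$ alone, the published mass rises by at most $u\Phi(\tau)$, and total published quality falls by at most $u\varphi(\tau)$. Both quantities are $o(\Phi(\tau))$. After thinning to mass $\alpha$,

$$\bar q\ge i(\alpha)/\sqrt{1+s^2}-o(\Phi(\tau)).$$

Since $\sigma-s\sim\sigma\beta\Phi(\tau)/2$, the gain from lower noise dominates. ∎

**Proposition 4** (The ceiling). *Let quality be standard normal, fix $\sigma_0,\beta>0$, and let $s=\sigma_0a^{-\beta}$. Every feasible outcome, at any $\alpha$ and any load, has $\bar q\le Q$. The supremum of $\bar q$ over loads and outcomes tends to $Q$ as $\alpha\to0$. Along any sequence with $\bar q\to Q$, we have $a\to a^*$ and $\operatorname{Var}A\to0$.*

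*Proof.* The upper bound follows from (2). Writing $a=\Phi(z)$,

$$\frac d{da}\big(a^\beta i(a)\big)=a^{\beta-2}\big(\beta\varphi(z)-\Psi(z)\big).$$

The ratio $\Psi(z)/\varphi(z)=\int_0^\infty te^{zt-t^2/2}\,dt$ increases strictly from $0$ to $\infty$. So $a^\beta i(a)$ increases strictly up to $a^*$ and decreases strictly afterwards. Together with (2), this proves the last assertion.

For attainment, set $a=a^*$, so that $Q=r(z^*)/s$. Take

$$y(q)=\min(q,\tau)-sz^*,\qquad w(q)=\min\{1,e^{Q(q-\tau)}\}.$$

This is an outcome by Lemma 2. Its load decreases continuously from $1$ to $0$ as $\tau$ increases. For $\alpha<a^*$, choose $\tau$ to make the load $\alpha/a^*$. Then $\tau\to\infty$ as $\alpha\to0$.

Since $U\ge a^*w$, the published mass is at least $\alpha$, and we can thin it to $\alpha$. Before thinning, $e^{Q\tau}U(q)/a^*$ equals $e^{Qq}$ for $q\le\tau$ and is at most $e^{Qq}/a^*$ everywhere. Dominated convergence gives

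$$\bar q\to\frac{\int qe^{Qq}f}{\int e^{Qq}f}=Q .$$

It also shows that the thinning factor tends to $1$. ∎

For the comparison with blanket lotteries, use the standard bound $i(a)\le\sqrt{2\log(1/a)}$. By (S11), a blanket lottery yields at most

$$\sqrt{2\log(1/a)}\,\min(1,a^\beta/\sigma_0).$$

For small $\sigma_0$, this is largest at $a=\sigma_0^{1/\beta}$, where it equals $\sqrt{(2/\beta)\log(1/\sigma_0)}$. Taking $a=\alpha\to0$ shows that quality under full review tends to zero in a flood.

## S4 Robustness to bounded quality

Now let $q$ be uniform on $[0,1]$, and let the score be $\mathcal N(q,s^2)$ conditioned to lie in $[0,1]$, as in [5]. Outcomes are defined as before with this score distribution, and $s=\sigma_0a^{-\beta}$.

**Proposition 5** (Shortfall). *Suppose that $2^\beta\sigma_0\le1$.*

1. *Every feasible outcome has $1-\bar q\ge\tfrac12\sigma_0\big/\big(\sigma_0+(e\beta)^{-1/2}\big)$.*
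2. *If $\alpha\le2^\beta\sigma_0/4$, some bar lottery has $1-\bar q\le5\cdot2^\beta\sigma_0$.*
3. *Every blanket lottery, including full review, has $1-\bar q\ge\sigma_0^{1/(1+\beta)}/8$.*

*Proof.* Let $p=U/\alpha$ be the density of published quality. A bound $p\le M$ implies $1-\bar q\ge1/(2M)$.

The score density $g$ satisfies $\partial_q\log g=(X-\mathbb E_qX)/s^2$. Its normalising factor $n(q)=\Phi((1-q)/s)-\Phi(-q/s)$ lies between $n(0)$ and $2n(0)$. We use the standard fact that conditioning a normal variable on an interval does not increase its variance.

(1) Exponential tilts of $g$ are again truncated normals of scale $s$. Their variances are at most $s^2$, so $\mathbb E_qe^{t(X-\mathbb E_qX)}\le e^{t^2s^2/2}$ for all $t$. By Jensen's inequality, any event of probability $A$ shifts the conditional mean of $X$ by at most $s\sqrt{2\log(1/A)}$. The argument of Lemma 1 now gives

$$s|U'|\le wA\sqrt{2\log(1/A)} .$$

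The function $A\sqrt{2\log(1/A)}$ is concave. Averaging over reviewed papers,

$$\int_0^1|p'|\le\frac{a^\beta\sqrt{2\log(1/a)}}{\sigma_0}\le\frac1{\sigma_0\sqrt{e\beta}} .$$

The claim follows from $p\le1+\int|p'|$.

(2) Take $a=1/2$, so that $s=2^\beta\sigma_0\le1$. Let $y(q)$ be the median score of type $q$, which increases with $q$. The derivative

$$\partial_t\log\Pr\nolimits_t(X\ge\eta)=\big(\mathbb E_t[X\mid X\ge\eta]-\mathbb E_tX\big)/s^2$$

increases with $\eta$. At $(t,\eta)=(q,y(q))$, it equals $\kappa(q):=\mathbb E_q|X-y(q)|/s^2$.

The variance bound gives $\kappa\le1/s$. Since $n(0)\ge\Phi(1)-\tfrac12$, we have $g\le1.2/s$. Hence $\mathbb E_q|X-y(q)|\ge1/(4\max g)\ge s/5$, and $\kappa\ge1/(5s)$.

Let $p$ be the density proportional to $\exp\int_0^q\kappa$, and put $U=\alpha p$ and $w=2U$. The upper bound on $\kappa$ gives $1\ge p(1)\,s(1-e^{-1/s})$, so $p\le2/s$ and $w\le4\alpha/s\le1$.

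The proof of Lemma 2 applies with the derivative above in place of $r/s$. So this is a feasible outcome, with load $2\alpha$. The lower bound on $\kappa$ makes $1-q$ stochastically smaller under $p$ than an exponential variable of mean $5s$.

(3) Under a blanket lottery, $p\le1/a$. Given a score $x$, the posterior density of quality is proportional to $e^{-(x-q)^2/2s^2}/n(q)$. It is therefore at most

$$2\Big/\int_0^{\min(1,s)}e^{-t^2/2s^2}\,dt\ \le\ 4/\min(1,s).$$

The density $p$ is a mixture of these posteriors and obeys the same bound. Thus

$$1-\bar q\ge\max\{a/2,\ \min(1,s)/8\}.$$

Since $s=\sigma_0a^{-\beta}$, at least one of $a$ and $s$ is at least $\sigma_0^{1/(1+\beta)}$, and this number is at most $1$. ∎
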